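# Geometric Guidance Can Miss the Target Class at Every Scale: Sharp Rates and a 45° Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric guidance steers a diffusion model toward a class by pulling samples onto the subspace that carries it. Increasing the guidance scale $\eta$ is known to bring samples closer to that subspace. We ask how often they still belong to the wrong class. For two classes on subspaces that meet at the origin, we determine exactly when this probability vanishes as $\eta\to\infty$. It always does if the competing class has at least the dimension of the target. Otherwise it equals $\eta^{-\kappa/2}$ up to logarithmic factors, where $\kappa=\sum_j\cos^2\theta_j$ for the deterministic sampler, $\kappa=\sum_j(\cos2\theta_j)_+$ for the stochastic sampler, and $\theta_j$ are the principal angles. If every angle exceeds 45°, the stochastic sampler sends a fixed fraction of its samples to the wrong class however large the scale is, and these samples collapse onto the crossing. The deterministic sampler fails in the same way for orthogonal classes, and for isotropic Gaussian classes we compute the lost fraction exactly.

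## 1 Introduction

Guidance is the usual way to make a diffusion model generate a prescribed class. Because the probabilistic guidance term $\nabla\log p_t(y\mid x)$ is hard to analyze, Zhan, Li & Sugiyama (2026) replaced it by the linear term $-\eta P_1x$, where $P_1$ projects onto the normal space of the target subspace $\mathcal M_1$. For a fixed early-stopping time, their Theorem 10 bounds the expected distance of a sample from $\mathcal M_1$ by $O(1/\eta)$.

However, linear subspaces always cross, so a point can be very close to $\mathcal M_1$ while lying on the subspace $\mathcal M_2$ of another class. The distance to $\mathcal M_1$ does not detect this. We therefore ask: *how often does geometric guidance generate the wrong class?*

The data put no mass on the crossing, so one might expect the question to disappear at large scales. In fact the guidance can create mass there. Near the crossing, the unconditional score is governed by the class of lower dimension. If that is the competitor, the score pulls toward $\mathcal M_2$, the guidance pulls toward $\mathcal M_1$, and together they drive the sample to the intersection. The angles between the subspaces decide whether this contraction outruns the decrease of the noise level.

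We make three contributions:

1. When the competitor has lower dimension, we determine the class error up to logarithmic factors, for every level of sampler stochasticity and jointly in the guidance scale and the stopping time.
2. We give a necessary and sufficient condition for the class error to vanish at large scales. It involves only the sampler, the two dimensions and the smallest principal angle.
3. For the deterministic sampler on orthogonal isotropic Gaussian classes, we find the best achievable class error in closed form.

Sections 2 and 3 cover earlier work and the model. Section 4 defines the class error, Section 5 states the main results, and Section 6 solves the Gaussian case. Section 7 discusses limitations. The appendices contain the remaining proofs in full.

## 2 Related Works

**Guidance scale:** The closest work is Zhan et al. (2026), whose model we study. They give upper bounds on the distance to the target manifold and on the Wasserstein error, and argue in their Appendix E.1 that orthogonality of the classes matters little for these bounds. For the class error, the angles turn out to be decisive.

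For probabilistic guidance on isotropic Gaussian mixtures, Wu et al. (2024) show that the classification confidence of deterministic samples is $1-O(\eta^{-1}\log\eta)$, without a matching bound. We adopt their notion of confidence. Chidambaram et al. (2024) and Cao et al. (2026) prove that guided samples reach the target support when the supports are disjoint intervals or disjoint convex bodies. Bradley & Nakkiran (2024) show that guided deterministic and stochastic samplers generate different laws. These works do not cover crossing supports.

**Projection onto constraints:** Aghapour et al. (2026) observe that enforcing a linear constraint while keeping the unconditional tangential score biases the samples. They bound the bias from above by a conditional mutual information. We obtain two-sided asymptotics for a bias of this kind.

**Geometric structure:** Image classes have different intrinsic dimensions (Brown et al., 2022). Scores near crossings have been studied by Martinez et al. (2026) and Zhao & Ni (2026) in order to learn the data and its geometry. Our proofs borrow cone and boundary-value estimates from singular perturbation theory (Fenichel, 1979; Jones, 1995). The principle that mass leaves a saddle at the sum of its unstable rates is also classical (Bowen & Ruelle, 1975).

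## 3 Background

### 3.1 Data Model

Let the label $Y\in\{1,2\}$ have probabilities $w_1,w_2>0$. Class 1 is the target.

**Assumption I.** *Class $i$ has a density $f_i$ on a linear subspace $\mathcal M_i\subset\mathbb R^D$ of dimension $d_i\ge1$, and $\mathcal M_1\cap\mathcal M_2=\{0\}$.*

**Assumption II.** *Each $f_i$ is positive and $C^2$, and $|\nabla\log f_i(x)|^2+\|\nabla^2\log f_i(x)\|\le L(1+|x|^2)$ for some $L$.*

Assumption II holds for every finite mixture of nondegenerate Gaussians on $\mathcal M_i$. Neither log-concavity nor orthogonality is assumed.

Let $Q_i$ be the orthogonal projection onto $\mathcal M_i$, and put $P_i=I-Q_i$ and $\Delta=d_1-d_2$. The operator $\Lambda=Q_1P_2|_{\mathcal M_1}$ has eigenvalues $\lambda_j=\sin^2\theta_j$, where $0<\theta_1\le\dots\le\theta_{d_1}\le\pi/2$. These are the principal angles, padded with right angles when $d_2<d_1$.

### 3.2 Geometric Guidance Model

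Let $p_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$, where $X$ is a data point and $\xi\sim\mathcal N(0,I)$ is independent of it. Fix $T>0$ and a stochasticity level $\gamma\ge0$, and write $b=1+\gamma$. We study

$$dX_t=\big(X_t+b\nabla\log p_{T-t}(X_t)-\eta P_1X_t\big)dt+\sqrt{2\gamma}\,dB_t,\qquad X_0\sim\mathcal N(0,I).\tag{1}$$

The case $\gamma=0$ (DDIM) is Equation (10) of Zhan et al. (2026), and $\gamma=1$ is its DDPM counterpart. We use the exact score, without mollification. If $\eta=0$ and $X_0\sim p_T$, the Fokker–Planck equation gives $X_t\sim p_{T-t}$ for every $\gamma$.

Constants $c,C>0$ may depend on the data distribution, $T$ and $\gamma$. They never depend on $\eta$ or on the stopping time.

## 4 Class Error of Geometric Guidance

### 4.1 Class of a Generated Sample

At a finite scale, every completed sample has an unambiguous class. The proof is in Appendix B.

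**Proposition 1.** *For every $\eta\ge0$, the limit $X_T=\lim_{t\uparrow T}X_t$ exists almost surely, and its law is absolutely continuous with respect to the data distribution. In particular, $X_T$ lies in exactly one of $\mathcal M_1,\mathcal M_2$. Moreover, $p_\delta(Y=2\mid X_{T-\delta})\to\mathbf 1\{X_T\in\mathcal M_2\}$ almost surely as $\delta\to0$.*

**Definition 1** (Class error). For $0<\delta<T$, let
$$\mathcal E(\eta,\delta)=\mathbb E\,p_\delta(Y=2\mid X_{T-\delta}),\qquad \mathcal E(\eta,0)=\mathbb P(X_T\in\mathcal M_2)=\lim_{\delta\to0}\mathcal E(\eta,\delta).$$

### 4.2 Dynamics near the Crossing

We measure position in units of the current noise:
$$s=e^{2(T-t)}-1,\qquad\tau=-\tfrac12\log s,\qquad u_\tau=X_t/\sqrt{1-e^{-2(T-t)}}.$$
Thus $\sqrt s\,u=\sqrt{1+s}\,X_t$. Let $\tau_0$ and $\bar\tau$ correspond to $t=0$ and $t=T-\delta$. In these coordinates the noisy data density is proportional to
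$$R=\sum_{i=1}^2e^{-d_i\tau+\varphi_i-|P_iu|^2/2},\qquad\varphi_i=\log\big(w_i(2\pi)^{d_i/2}f_{i,s}(\sqrt s\,Q_iu)\big),$$
where $f_{i,s}=f_i*\mathcal N(0,sI)$ on $\mathcal M_i$. The posterior probability of class 2 is $q=1/(1+e^{-\ell})$, with
$$\ell=\Delta\tau+\varphi_2-\varphi_1+\tfrac12\big(|P_1u|^2-|P_2u|^2\big).\tag{2}$$
Since $d\tau/dt=(1+s)/s$, Equation (1) becomes
$$du=\big(F(\tau,u)-g(\tau)P_1u\big)d\tau+dW,\qquad g(\tau)=\frac{\eta}{1+e^{2\tau}}.\tag{3}$$
Here $W$ is $\sqrt{2\gamma}$ times a standard Brownian motion, and
$$F=u+b\nabla\log R=u-b\big((1-q)P_1+qP_2\big)u+b\omega,\qquad\omega=(1-q)\nabla\varphi_1+q\nabla\varphi_2.\tag{4}$$
We write $z=Q_1u$ and $y=P_1u$, and let $z_j$ be the coordinates of $z$ in an orthonormal eigenbasis of $\Lambda$.

## 5 Main Results: Class Error versus Guidance Scale

Define
$$\beta_j=1-b\sin^2\theta_j,\qquad\kappa=\sum_j\max(\beta_j,0),\qquad\theta_*=\arcsin\frac1{\sqrt{1+\gamma}},\qquad\varepsilon=\delta+\frac1\eta.$$
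For the two standard samplers these quantities are as follows.

| Sampler | Critical angle $\theta_*$ | Exponent $\kappa$ |
|---|---|---|
| DDIM ($\gamma=0$) | 90° | $\sum_j\cos^2\theta_j=\operatorname{tr}(Q_1Q_2)$ |
| DDPM ($\gamma=1$) | 45° | $\sum_j(\cos2\theta_j)_+$ |

The theorems below hold under Assumptions I and II for all sufficiently small $\varepsilon$. They include the case $\delta=0$.

### 5.1 Competitor of Lower Dimension

**Theorem 2.** *Suppose $d_2<d_1$.*

*(a) If $\theta_1<\theta_*$, then $\kappa>0$ and*
$$\varepsilon^{\kappa/2}\log^{-C}(1/\varepsilon)\le\mathcal E(\eta,\delta)\le\varepsilon^{\kappa/2}\log^{C}(1/\varepsilon).$$

*(b) If $\gamma>0$ and $\theta_1=\theta_*$, then $\log^{-C}(1/\varepsilon)\le\mathcal E(\eta,\delta)\le\log^{-c}(1/\varepsilon)$.*

*(c) If $\theta_1>\theta_*$, or if $\gamma=0$ and $\mathcal M_1\perp\mathcal M_2$, then*
$$\mathcal E(\eta,\delta)\ge c\qquad\text{and}\qquad\mathbb P\Big(|X_{T-\delta}|\le C\sqrt{\varepsilon\log(1/\varepsilon)}\Big)\ge c.$$
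*Hence every weak limit of the generated law as $\varepsilon\to0$ has an atom at the origin.*

*Proof sketch.* Until about time $n=\frac12\log(1/\varepsilon)$, the guidance keeps $y$ small. By (2), $q\approx1$ in a ball of radius of order $\sqrt\tau$, and there $dz_j\approx\beta_jz_j\,d\tau+dW_j$. A trajectory stays in this ball until time $n$ with probability about $e^{-\kappa n}$. If it stays, the guidance fades and class 2 captures it. If it gets far outside the ball, class 1 captures it. Appendix C proves the upper bounds and Appendix D proves the lower bounds. □

*Remark 1.* The exponent does not depend on the weights or the latent densities, and sampler noise can only decrease it. The wrong samples constructed in (c) are close to $\mathcal M_1$, in agreement with the distance bound of Zhan et al. (2026).

*Remark 2.* For DDPM, case (c) is typical in high ambient dimension. If $\mathcal M_2$ is uniformly random, then $\mathbb E\sum_j\cos^2\theta_j=d_1d_2/D$. By Markov's inequality, all angles exceed 45° with probability at least $1-2d_1d_2/D$. The DDIM error does vanish, but the mean of its exponent $\kappa/2$ is only $d_1d_2/(2D)$.

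### 5.2 Competitor of Equal or Higher Dimension

**Theorem 3.** *(a) If $d_2\ge d_1$, then $\mathcal E(\eta,\delta)\le\varepsilon^c$.*

*(b) If $d_2>d_1$ and $\gamma=0$, then $\mathcal E(\eta,0)=O(\eta^{-M})$ for every $M>0$.*

The proof is in Appendix C. The two theorems together give a complete criterion.

**Corollary 4.** *The class error $\mathcal E(\eta,0)$ fails to vanish as $\eta\to\infty$ if and only if $d_2<d_1$ and either $\theta_1>\theta_*$, or $\gamma=0$ and $\mathcal M_1\perp\mathcal M_2$.*

For example, take DDIM on orthogonal classes of different dimensions. Guidance toward the lower-dimensional class has superpolynomially small error. Guidance toward the other class has error bounded away from zero.

## 6 Exact Solution for Gaussian Classes

Let $\Phi_k$ be the distribution function of $\chi^2_k$.

**Theorem 5.** *Let $\gamma=0$, $\mathcal M_1\perp\mathcal M_2$ and $d_2<d_1$, and let class $i$ be $\mathcal N(0,\sigma_0^2Q_i)$. Put $a_0=\sigma_0^2/(\sigma_0^2+e^{2T}-1)$, and let $r_T$ solve $w_1\Phi_\Delta((1-a_0)r)+w_2\Phi_\Delta(r)=w_2$. Then*
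$$\inf_{\eta\ge0}\mathcal E(\eta,0)=\lim_{\eta\to\infty}\mathcal E(\eta,0)=\Phi_{d_1}\big((1-e^{-2T})r_T\big)\ \xrightarrow[T\to\infty]{}\ \Phi_{d_1}\big(\Phi_{d_1-d_2}^{-1}(w_2)\big).$$

*Proof.* Put $a=\sigma_0^2/(\sigma_0^2+s)$ and $r_i=|Q_iu|^2$. Under class $i$, the rescaled noisy data have precision matrix $I-aQ_i$. Hence $\dot a=2a(1-a)$ and
$$\dot r_1=2a(1-q)r_1,\quad\dot r_2=2(aq-g)r_2,\quad\ell=\log\frac{w_2}{w_1}-\frac\Delta2\log(1-a)+\frac a2(r_2-r_1).$$
Let $\bar r$ solve the equation for $r_1$ with $r_2$ set to zero and the same initial value. Since $q$ increases with $r_2$, scalar comparison gives $r_1\le\bar r$.

The equation for $\bar r$ is also the equation for the squared radius of the unguided rescaled flow in $\mathbb R^\Delta$ with data $w_1\mathcal N(0,\sigma_0^2I)+w_2\delta_0$. That flow transports the noisy marginals and preserves the order of radii. Therefore
$$w_1\Phi_\Delta((1-a)\bar r)+w_2\Phi_\Delta(\bar r)$$
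is constant in time.

If $r_1(\tau_0)<r_T$, this constant is below $w_2$, so $\bar r$ stays bounded. Then $Q_1X_T=0$, and Proposition 1 gives $X_T\in\mathcal M_2$ almost surely, for every $\eta$.

If $r_1(\tau_0)>r_T$, then $(1-a)\bar r$ is bounded away from zero. So at some time $\sigma>\tau_0$, the pair $(\bar r,0)$ lies in the open region
$$\{q<1/4,\ r_2<r_1,\ ar_1>2\Delta\}.$$
This region is forward invariant for every $\eta$. Indeed, inside it $r_2/r_1$ does not increase, $ar_1$ increases, and $\dot\ell\le a(\Delta-ar_1/2)<0$. As $\eta\to\infty$, $r_2\to0$ boundedly on $(\tau_0,\sigma]$, so $r_1(\sigma)\to\bar r(\sigma)$. Thus for all large $\eta$ the trajectory enters the region, and $q<1/4$ from then on.

Finally, $(1-e^{-2T})r_1(\tau_0)\sim\chi^2_{d_1}$. Proposition 1 and bounded convergence finish the proof. □

*Remark 3.* With equal weights, $d_1=3$, $d_2=1$ and large $T$, no scale lowers the class error from 50% to below 29%. By the central limit theorem, the limiting formula tends to $w_2$ when $d_2=o(\sqrt{d_1})$. In that regime guidance does not improve class accuracy at all. The formula tends to zero when $d_2/\sqrt{d_1}\to\infty$.

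## 7 Conclusion

Closeness to the target subspace does not ensure membership in the target class. A competitor of lower dimension limits what the guidance scale can achieve, at a rate determined by the principal angles. Beyond a critical angle, which is 45° for DDPM, the error does not vanish.

**Limitations:** We treat two linear classes with trivial intersection, exact scores and continuous time. The exponent in Theorem 3(a) and the logarithmic powers in Theorem 2 are not identified. Outside the Gaussian case we do not quantify the constant in Theorem 2(c), and Remark 3 shows that it can be small. Curved manifolds are left open.

## A Basic Estimates

**Lemma A.1.** *For $\tau\ge\tau_0$,*
$$|\varphi_i|\le C(1+s|u|^2),\qquad|\nabla\varphi_i|^2+\|\nabla^2\varphi_i\|\le Cs(1+s|u|^2).$$

*Proof.* Drop the index $i$. Let $\mathbb E_x$ be the expectation over $Z\sim f$ given $Z+\sqrt s\,\xi=x$. Assumption II gives $f(x')\ge e^{-C(1+|x'|^2)}$. Apply Jensen's inequality and restrict the resulting integral to $|x'-x|\le\sqrt s$:
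$$\mathbb E_x|Z-x|^2\le2s\log\mathbb E_xe^{|Z-x|^2/2s}=-2s\log\int e^{-|x'-x|^2/2s}f(x')\,dx'\le Cs(1+|x|^2+|\log s|).$$
Since $s\le e^{2T}$, this gives $\mathbb E_x|Z|^2\le C(1+|x|^2)$. The derivative bounds now follow from $\nabla^kf_s/f_s=\mathbb E_x[(\nabla^kf/f)(Z)]$ for $k=1,2$. The bound on $\varphi_i$ follows by integration, because $f_s(0)$ is bounded above and away from zero. □

Differentiating (4) gives
$$\nabla F=I-b\big((1-q)P_1+qP_2\big)+bq(1-q)\nabla\ell\,\nabla\ell^\top+b\big((1-q)\nabla^2\varphi_1+q\nabla^2\varphi_2\big).\tag{5}$$
Thus $|F|\le C(1+|u|)$ and $\|\nabla F\|\le C(1+|u|^2)$. So (3) has a unique global solution for each continuous path $W$, and it is $C^1$ in the initial point.

We control the noise through
$$H(\tau)=\sup\Big\{\frac{|W_r-W_{r'}|}{|r-r'|^{1/3}}:r,r'\in[\tau_0,\tau],\ 0<|r-r'|\le1\Big\},\qquad H^*(\sigma)=\sup_{r\ge\sigma}\frac{H(r)}{1+r-\sigma}.$$
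The Brownian Hölder norm has Gaussian tails by Fernique's theorem, so a union bound gives
$$\mathbb P\big(H(\tau_0+k)>x\big)\le Cke^{-cx^2}\qquad(k\ge1).\tag{6}$$

**Lemma A.2.** *Let $\tau_0\le\sigma\le\tau$.*

*(a) If $k(\cdot)\ge k_0>0$ on $[\sigma,\tau]$, then $\big|\int_\sigma^\tau e^{-\int_r^\tau k}\,dW_r\big|\le(k_0^{-1/3}+k_0^{-1})H(\tau)$.*

*(b) If $\beta>0$, then $\big|\int_\sigma^\tau e^{-\beta(r-\sigma)}\,dW_r\big|\le C_\beta H^*(\sigma)$.*

*(c) $|u_\tau|\le Ce^{\tau-\sigma}\big(1+|u_\sigma|+H^*(\sigma)\big)$.*

*(d) If $g\ge g_0\ge1$ on $[\sigma,\tau]$, then*
$$|y_\tau|\le e^{-g_0(\tau-\sigma)}|y_\sigma|+g_0^{-1}\sup_{r\in[\sigma,\tau]}|F(r,u_r)|+2g_0^{-1/3}H(\tau).$$
*This part holds for any drift in place of $F$.*

*Proof.* An increment of $W$ over a subinterval of $[\tau_0,\tau]$ of length $x$ is at most $(x^{1/3}+x)H(\tau)$. Integration by parts writes the integral in (a) as an average of $W_\tau-W_{\tau-x}$, where the lag $x$ is stochastically dominated by an exponential variable of rate $k_0$. It writes the integral in (b) as a similar average of $W_{\sigma+x}-W_\sigma$. This proves (a) and (b). Part (d) follows from (a) by variation of constants.

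For (c), let $d\xi=-(I+gP_1)\xi\,d\tau+dW$ with $\xi_\sigma=0$. By (a), $|\xi_\tau|\le4H(\tau)$. The difference $v=u-\xi$ satisfies $\dot v=F+\xi-gP_1v$. The projections in this equation and in (4) only decrease $|v|$, so Lemma A.1 yields
$$\tfrac d{d\tau}|v|\le(1+Cs)|v|+C(1+H(\tau)).$$
Grönwall's inequality and $\int_{\tau_0}^\infty s\,d\tau<\infty$ give (c). □

**Lemma A.3.** *Suppose two distinct solutions share $W$ and $y_{\tau_0}$. Suppose also that up to some time they stay in a ball on which $\|\nabla F\|\le\Gamma$, and that $g\ge g_0\ge4\Gamma$. Then up to that time $z\ne z'$ and*
$$|y-y'|\le(4\Gamma/g_0)\,|z-z'|.$$
*Along such a solution, $J=\partial z_\tau/\partial z_{\tau_0}$ is invertible and*
$$\tfrac d{d\tau}\log\det J\ge\operatorname{tr}(Q_1\nabla F)-4d_1\Gamma^2/g_0.$$

*Proof.* Distinct solutions never meet, and the inequality is strict initially. At a time of equality, the derivative of $|y-y'|-(4\Gamma/g_0)|z-z'|$ is at most $(2\sqrt2-4)\Gamma|z-z'|<0$. So the inequality persists, and it forces $z\ne z'$.

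The same argument applies to the linearized equation. Hence $J$ is invertible and $\partial y_\tau/\partial z_{\tau_0}=SJ$ with $\|S\|\le4\Gamma/g_0$. Now apply Liouville's formula to $\dot J=Q_1\nabla F\,(I+S)J$. □

## B Proof of Proposition 1

By (6) and Lemma A.2(c), $\sup_{t<T}|X_t|<\infty$ almost surely. The Fisher information of $p_t$ is at most $D/(1-e^{-2t})$, so
$$\int_0^T\!\!\int|\nabla\log p_t|\,p_t\,dx\,dt<\infty.\tag{7}$$

Suppose $\gamma>0$. By (7), the unguided process started from $p_T$ converges almost surely, and its limit has the data distribution. The guidance drift is bounded until the path exits a given ball. Girsanov's theorem, applied on an increasing sequence of balls, shows that the guided path law is absolutely continuous with respect to the unguided one. This proves the first claim.

Suppose $\gamma=0$, and let $\tilde p_t$ be the density of $X_t$. The two continuity equations give
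$$\frac d{dt}\log\frac{\tilde p_t}{p_{T-t}}(X_t)=\eta\big(D-d_1+\langle P_1X_t,\nabla\log p_{T-t}(X_t)\rangle\big).$$
By (1), the inner product equals $\frac12\frac d{dt}|P_1X_t|^2+(\eta-1)|P_1X_t|^2$. So the density ratio is bounded along each trajectory. Let $\Omega_k$ be the event that it never exceeds $k$. The law of $X_t$ restricted to $\Omega_k$ is at most $kp_{T-t}$. By (7), $X_t$ converges almost surely on $\Omega_k$, and the restricted law of its limit is at most $k$ times the data distribution. Now let $k\to\infty$.

In both cases, (2) and Lemma A.1 give $s\ell\to\frac12(|P_1X_T|^2-|P_2X_T|^2)$. This limit is positive on $\mathcal M_2\setminus\{0\}$ and negative on $\mathcal M_1\setminus\{0\}$, which proves the last claim. □

## C Proofs of the Upper Bounds

Put $n=\frac12\log(1/\varepsilon)$, $n_1=10\log n$ and $n_2=n-n_1$, and take $n$ large. Then $\bar\tau\ge n_2$, and $g\ge g_0:=n^{20}/2$ on $[\tau_0,n_2]$.

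### C.1 Reduction to Confined Trajectories

Fix $M>D$. By (6), there is a $K$ such that the event
$$\mathcal G=\big\{|u_{\tau_0}|\le K\sqrt n,\ \ H(\tau)\le K\sqrt{n+\tau-\tau_0}\ \text{ for all }\tau\ge\tau_0\big\}$$
has probability at least $1-e^{-Mn}$. For $A>K$, let $\sigma$ be the first time that $|z|\ge A\sqrt n$, and let $\mathcal C=\mathcal G\cap\{\sigma>n_2\}$.

**Lemma C.1.** *For a sufficiently large constant $A$ and all large $n$:*

*(a) On $\mathcal C$, we have $|u|\le C\sqrt n$ on $[\tau_0,n_2]$ and $|y|<n^{-5}$ on $[n_1,n_2]$.*

*(b) On $\mathcal G\setminus\mathcal C$, we have $q\le e^{-Mn}$ for all $\tau\ge n_2$.*

*Consequently $\mathcal E(\eta,\delta)\le\mathbb P(\mathcal C)+2e^{-Mn}$.*

*Proof.* On $\mathcal G$, apply Lemma A.2(d) up to time $\min(\sigma,n_2)$, using $|F|\le C(1+A\sqrt n+|y|)$. For large $n$ this gives $|y|\le2K\sqrt n$ throughout, and $|y|<n^{-5}$ from time $n_1$ on. This proves (a).

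For (b), all constants $C$ are independent of $A$. On $\mathcal G$, Lemma A.2(c) gives $\sqrt s\,|u|\le C\sqrt n$ at all times. Hence $|\omega|\le C\sqrt n$ and $|\varphi_i|\le Cn$. Let $\sigma'$ be the first time at or after $\sigma$ at which $q|u|\ge1$. Between $\sigma$ and $\sigma'$,
$$F=z-\gamma y+bq(P_1-P_2)u+b\omega=z-\gamma y+O(\sqrt n).$$
Variation of constants and Lemma A.2(a,b) give, on $[\sigma,\sigma']$,
$$|z_\tau|\ge(A-C)\sqrt n\,e^{\tau-\sigma},\qquad|y_\tau|\le C\sqrt n\,(1+\tau-\sigma).$$
For large $A$ it follows that $|y|^2+n+|\tau|\le C|z|^2/A^2$. Since $|P_2u|\ge\sqrt{\lambda_1}|z|-|y|$, Equation (2) gives $\ell\le-\lambda_1|z|^2/4$. Thus $q|u|<1$ on the whole interval, including its endpoint if that is finite. So $\sigma'=\infty$ and $q\le e^{-\lambda_1A^2n/16}\le e^{-Mn}$. □

Let $\varsigma$ be the first time at or after $n_1$ at which $|z|\ge A\sqrt n$ or $|y|\ge n^{-5}$. Then $\mathcal C\subset\{\varsigma>n_2\}$. For $n_1\le\tau<\varsigma$, Equations (2)–(4) and Lemma A.1 give
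$$dz_j=\big((1-bq\lambda_j)z_j+\rho_j\big)d\tau+dW_j,\qquad|\rho_j|\le Cn^{-5},\qquad\ell\le C+\Delta\tau-\tfrac12\lambda_1|z|^2.\tag{8}$$

### C.2 Deterministic Sampler

Let $\gamma=0$. Then $\nabla F=I+\nabla^2\log R$ is the posterior covariance of the rescaled data point, so it is positive semidefinite. On $\mathcal C$, for $\tau\in[n_1,n_2]$, Equation (5) also gives
$$\operatorname{tr}(Q_1\nabla F)\ge d_1-q\operatorname{tr}\Lambda-Cs\ge\kappa'-Cs.$$
If $\Delta>0$, we take $\kappa'=d_1-\operatorname{tr}\Lambda=\kappa$. If $\Delta\le0$, then (8) bounds $q$ away from 1, so we can take some constant $\kappa'>0$.

Fix $y_{\tau_0}$ and apply Lemma A.3 with $\Gamma=Cn$. On the initial points belonging to $\mathcal C$, the map $z_{\tau_0}\mapsto z_{n_2}$ is injective and has Jacobian determinant at least $n^{-C}e^{\kappa'n}$. Its image lies in a ball of radius $A\sqrt n$. The initial density is bounded, so a change of variables gives $\mathbb P(\mathcal C)\le n^Ce^{-\kappa'n}$. For $\gamma=0$, this proves the upper bounds in Theorems 2(a) and 3(a).

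For Theorem 3(b), let $\Delta<0$. On $\mathcal C$, Lemma A.2(c) gives $\sqrt s\,|u|\le1$ after time $n_2$. While $|y|\le1$, we then have $q\le Ce^{-\tau-|P_2u|^2/2}$, and so
$$\tfrac d{d\tau}|y|\le q(|y|+|P_2u|)+|\omega|\le Ce^{-\tau}.$$
Since $|y_{n_2}|<n^{-5}$, the bound $|y|\le1$ persists and $q\to0$. Hence $\mathcal E(\eta,0)\le2e^{-Mn}$, where $M$ can be taken arbitrarily large. □

### C.3 Stochastic Samplers

Let $\gamma>0$.

*Proof of the upper bound in Theorem 2(a).* Sums run over the indices with $\beta_j>0$. Set $\zeta=1/n$ and
$$v_j(\tau)=\frac{(1+\zeta)\gamma}{\beta_j}+ne^{-2\beta_j(n_2-\tau)},\qquad\Psi=\exp\Big(-\sum_j\frac{z_j^2}{2v_j}\Big).$$
We have $1-bq\lambda_j\ge\beta_j$ and $|z_j\rho_j|/v_j\le\zeta\gamma z_j^2/v_j^2+\rho_j^2/(4\zeta\gamma)$. By (8) and Itô's formula, the drift of $\Psi$ before $\varsigma$ is at most
$$\Psi\sum_j\Big[\frac{z_j^2}{v_j^2}\Big(\frac{\dot v_j}2-\beta_jv_j+(1+\zeta)\gamma\Big)+\frac{\rho_j^2}{4\zeta\gamma}-\frac\gamma{v_j}\Big]\le\Psi\Big(Cn^{-9}-\sum_j\frac\gamma{v_j}\Big).$$
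The inner parenthesis vanishes by the choice of $v_j$. The same identity gives $(1+\zeta)\gamma/v_j=\beta_j-\dot v_j/(2v_j)$, so $\int_{n_1}^{n_2}\gamma/v_j\,d\tau\ge\beta_jn-C\log n$.

Now $\Psi\le1$ at time $n_1$, and $\Psi\ge e^{-A^2/2}$ at time $n_2$ on $\mathcal C$. Optional stopping gives $\mathbb P(\mathcal C)\le n^Ce^{-\kappa n}$. □

The remaining cases use a scalar estimate.

**Lemma C.2.** *Let $dx=\alpha\,dr+\sqrt{2\gamma}\,dB_r$, with $\alpha\operatorname{sign}x\ge|x|-K_0$ before a stopping time $\varsigma$. Then*
$$\mathbb P(\varsigma>S,\ |x_S|\le x_*)\le C(1+x_*)e^{-cS},$$
*where $c,C$ depend only on $\gamma$ and $K_0$.*

*Proof.* For $x\ge0$, define
$$\chi(x)=\frac1\gamma\int_0^xe^{((v-K_0)^2-(x-K_0)^2)/2\gamma}\,\frac{dv}{1+v}.$$
Then $\chi(0)=0$, $\gamma\chi'+(x-K_0)\chi=1/(1+x)$, and $\chi(x)\sim x^{-2}$ at infinity. So $\psi(x)=\int_{|x|}^\infty\chi$ is $C^2$ and comparable to $1/(1+|x|)$. It satisfies
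$$\gamma\psi''+\alpha\psi'\le-\frac1{1+|x|}\le-c\psi.$$
Apply optional stopping to $e^{cr}\psi(x_r)$. □

*Proof of Theorem 3(a).* If $\Delta\le0$, then (8) gives $q|z_1|\le C$. Lemma C.2 applies to $x=z_1$ on $[n_1,n_2]$, and yields $\mathbb P(\mathcal C)\le C\sqrt n\,e^{-cn}$. □

*Proof of the upper bound in Theorem 2(b).* Here $b\lambda_1=1$. In the time variable $r=\log\tau$, the process $x=z_1/\sqrt\tau$ has noise coefficient $\sqrt{2\gamma}$ and drift
$$\alpha=\big(\tau(1-q)-\tfrac12\big)x+\sqrt\tau\,\rho_1.$$
By (8), $q\le1/2$ whenever $|x|$ exceeds a fixed constant. So Lemma C.2 applies with $S=\log(n_2/n_1)$ and $x_*=2A$. It gives $\mathbb P(\mathcal C)\le Cn^{-c}$. □

## D Proofs of the Lower Bounds

Assume $\Delta\ge1$. We choose three constants in this order: a large $G\ge2$ (Step 2), a small $\nu>0$ (Steps 2 and 5), and a large $\tau_1\ge\max(1,\tau_0,\nu^{-2})$. We then take $\varepsilon$ small.

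Let $N$ be the earlier of $\bar\tau$ and the time at which $g=G$. Then $e^{-2N}\asymp\varepsilon$, and
$$g(\tau)\ge\max\big(G,\ \tfrac12Ge^{2(N-\tau)}\big)\qquad(\tau_1\le\tau\le N).\tag{9}$$
Let $\mathcal H$ be the event that both of the following hold:

- $H(\tau)\le\nu\sqrt\tau$ for all $\tau\ge\tau_1$;
- $|W_j(\tau)-W_j(\tau_1)|\le\nu\sqrt\tau$ on $[\tau_1,N]$ for every $j$ with $\beta_j=0$.

The first condition implies $H^*(\tau)\le\nu\sqrt\tau$ for $\tau\ge\tau_1$. By (6), it has probability at least $1/2$ when $\tau_1$ is large. The second condition is automatic if $\gamma=0$ or if no $\beta_j$ vanishes. So $\mathbb P(\mathcal H)\ge1/2$ in the setting of Theorem 2(c).

In general, the second condition follows from the $O(\log N)$ events
$$\sup_{0\le r\le2^k}|W_j(\tau_1+r)-W_j(\tau_1)|\le\nu2^{(k-1)/2},\qquad0\le k\le\lceil\log_2N\rceil.$$
By scaling, these events have the same positive probability. The Gaussian correlation inequality (Royen, 2014) states that $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$ for closed symmetric convex sets under a centered Gaussian law. Applying it on finite time grids and passing to the limit gives $\mathbb P(\mathcal H)\ge N^{-C}$.

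From now on, fix a noise path in $\mathcal H$ and a value of $y_{\tau_0}$ with $|y_{\tau_0}|\le1$. Write $z=z^++z^-$, where $z^+$ collects the coordinates with $\beta_j>0$.

**Step 1: linearization.** On $\{|u|\le\sqrt\tau\}$, Equation (2) gives $1-q\le Ce^{-\tau/2}$. Multiply $F-(I-bP_2)u$ by a fixed smooth cutoff in $u/\sqrt\tau$ that equals one for $|u|\le\sqrt\tau/2$ and zero for $|u|\ge\sqrt\tau$. Call the product $h$. By (4), (5) and Lemma A.1,
$$|h|+\|\nabla h\|\le Ce^{-\tau/4}.$$
The equation
$$du=\big((I-bP_2-gP_1)u+h\big)d\tau+dW\tag{10}$$
agrees with (3) while $|u|\le\sqrt\tau/2$.

**Step 2: a boundary-value estimate.** Consider a solution of (10) with
$$|y_{\tau_1}|\le2,\qquad|z^-_{\tau_1}|\le1,\qquad|z^+_N|\le1.\tag{11}$$
We claim that $m:=\sup_{[\tau_1,N]}|u_\tau|/\sqrt\tau$ is at most $C\nu$. In this step and in Step 5, $C$ is independent of $G$, $\nu$ and $\tau_1$.

Since $\nu\sqrt\tau\ge1$ and $g$ is decreasing, Lemma A.2(d) gives
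$$|y_\tau|\le2e^{-(\tau-\tau_1)}+C(m+\nu)\sqrt\tau\,g(\tau)^{-1/3}.$$
By (9), $\int_{\tau_1}^Ng^{-1/3}d\tau\le CG^{-1/3}$. Also $dz_j=(\beta_jz_j+\rho_j)d\tau+dW_j$ with $|\rho_j|\le b|y|+Ce^{-\tau/4}$.

If $\beta_j\le0$, solve this equation forward from $\tau_1$. The noise term is at most $C\nu\sqrt\tau$, by Lemma A.2(a) or by the second condition in $\mathcal H$. If $\beta_j>0$, solve it backward:
$$z_j(\tau)=e^{-\beta_j(N-\tau)}z_j(N)-\int_\tau^Ne^{-\beta_j(r-\tau)}\big(\rho_j\,dr+dW_j\big).$$
Here use Lemma A.2(b) and $\sqrt r\le\sqrt\tau\,(1+r-\tau)$. In both cases,
$$|z_j(\tau)|\le C\big(\nu+G^{-1/3}(m+\nu)\big)\sqrt\tau.$$
Hence $m\le C\nu+CG^{-1/3}(m+\nu)$, and a large $G$ proves the claim. For small $\nu$ we have $m<1/2$, so the solution also solves (3).

**Step 3: reaching the crossing.** Constants in this step and the next may depend on $\tau_1$. Let $|z_{\tau_0}|\le R_0$. By Lemma A.2(c), the trajectories are bounded on $[\tau_0,\tau_1]$ uniformly in $\eta$. For large $\eta$, Lemma A.2(d) then gives $|y|\le2$ on this interval.

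Grönwall's inequality, applied backward to $z-Q_1W$, now gives $|z_{\tau_0}|\le C'(1+|z_\tau|)$ with $C'$ independent of $R_0$. Choose $R_0=C'(2+\sqrt{\tau_1})$. Trajectories from the sphere $|z_{\tau_0}|=R_0$ then keep $z$ outside the ball $\mathcal B=\{|z|\le\sqrt{\tau_1}\}$ throughout $[\tau_0,\tau_1]$. By homotopy invariance of the Brouwer degree, the image of $\{|z_{\tau_0}|\le R_0\}$ under $z_{\tau_0}\mapsto z_{\tau_1}$ covers $\mathcal B$.

This map is Lipschitz uniformly in $\eta$, because the guidance term only decreases distances. By Lemma A.3, $y_{\tau_1}=\Upsilon(z_{\tau_1})$ over $\mathcal B$, where $\Upsilon$ is 1-Lipschitz and $|\Upsilon|\le2$. The initial density is bounded below on $\{|z_{\tau_0}|\le R_0\}$. Therefore, for every Borel set $S\subset\mathcal B$,
$$\mathbb P\big(u_{\tau_1}\in\{z+\Upsilon(z):z\in S\}\ \big|\ W,y_{\tau_0}\big)\ge c\operatorname{vol}(S).\tag{12}$$
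Extend $\Upsilon$ to $\mathcal M_1$ by composing it with the nearest-point projection onto $\mathcal B$.

**Step 4: volume of the trapped set.** Let $S$ be the set of $z$ for which the solution of (10) started from $z+\Upsilon(z)$ at time $\tau_1$ satisfies (11). By Step 2, $S\subset\mathcal B$. We show that $\operatorname{vol}(S)\ge ce^{-\kappa N}$.

Let $k$ be the number of positive $\beta_j$. If $k=0$, then $S$ is the unit ball. Otherwise fix $z^-$ with $|z^-|\le1$, and let $\Theta(z^+)$ be the resulting value of $z^+_N$.

The map $\Theta$ differs by a bounded continuous function from the linear map obtained by setting $h$, $W$, $z^-$ and $\Upsilon$ to zero. That linear map is invertible: if it sends $z^+$ to zero, Step 2 bounds all multiples of the corresponding solution, so $z^+=0$. By Brouwer's fixed point theorem, $\Theta$ is surjective.

To bound its Jacobian, note that
$$\langle u,(I-bP_2-gP_1)u\rangle\le\sum_j\beta_jz_j^2+2b|z||y|-(g-1)|y|^2\le\sum_j\beta_jz_j^2+\frac{b^2}{g-1}|u|^2.$$
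Under a flow, the logarithmic growth rate of $k$-dimensional volume is at most the sum of the $k$ largest eigenvalues of the symmetrized Jacobian of the drift. For (10), this sum is at most $\kappa+C/g+Ce^{-\tau/4}$. By (9) and the Lipschitz bound on $\Upsilon$, we get $|\det\nabla\Theta|\le Ce^{\kappa N}$ almost everywhere.

By the area formula, the preimage of the unit ball under $\Theta$ has volume at least $ce^{-\kappa N}$. Integrating over $z^-$ proves the claim.

**Step 5: capture by the wrong class.** We show that each trajectory from Step 4 ends with $q\ge1/2$ and $\sqrt s\,|u|\le C\sqrt N\,e^{-N}$. If $N=\bar\tau$, this follows from Steps 1 and 2.

Otherwise $g(\tau)\le2Ge^{-2(\tau-N)}$ for $\tau\ge N$. Step 2 and Lemma A.2(c) give $|u_\tau|\le C\nu\sqrt N\,e^{\tau-N}$. It follows that
$$\sqrt s\,|u|\le C\sqrt N\,e^{-N},\qquad|\varphi_i|\le C,\qquad|\omega|\le Ce^{-\tau},\qquad\int_N^\infty g|u|\,d\tau\le CG\nu\sqrt N.$$
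The component $v=P_2u$ satisfies
$$dv=\big(-\gamma v+b(1-q)P_2(v-y)+bP_2\omega-gP_2y\big)d\tau+P_2\,dW.$$
While $|v|\le\sqrt\tau$, Equation (2) gives $1-q\le Ce^{-\tau/2-|y|^2/2}$, so the second drift term is $O(e^{-\tau/4})$. Variation of constants and Lemma A.2(a) then give $|v_\tau|\le CG\nu\sqrt\tau$. For small $\nu$ this is below $\sqrt\tau/2$. So $|v|\le\sqrt\tau$ persists, and $q\ge1/2$ at all later times.

**Conclusion.** Combine Steps 4 and 5 with (12), and integrate over $W\in\mathcal H$ and $|y_{\tau_0}|\le1$. With probability at least $c\,\mathbb P(\mathcal H)\,\varepsilon^{\kappa/2}$, the output satisfies
$$q\ge\tfrac12\qquad\text{and}\qquad|X_{T-\delta}|\le C\sqrt{\varepsilon\log(1/\varepsilon)}.$$
The bound $\mathbb P(\mathcal H)\ge N^{-C}$ gives the lower bounds in Theorem 2(a,b). In case (c), $\kappa=0$ and $\mathbb P(\mathcal H)\ge1/2$, which gives both stated inequalities. The atom at the origin follows from the portmanteau theorem. □
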